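# The Effective Number of Arms in Globally Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonstationary bandit environment has global changes if, between any two rounds, the means of all arms move by amounts within a factor $L$ of one another. This assumption was introduced to avoid forced exploration. We show that it also lowers the minimax regret: the number of arms $K$ is added to the amount of change instead of multiplying it. For constant $L\ge3$ and drift at most $b\ge 1/T$ per round, the minimax regret over $T$ rounds is $\tilde\Theta(b^{1/3}T+K^{1/3}T^{2/3})$, whereas the best previous bound was $\tilde O((Kb)^{1/3}T)$. We also determine how the cost of changes grows with $L$. When changes are frequent enough, the problem is as hard, up to logarithms, as an unrestricted one with $\min(K,L^{2/3})$ arms under a budget on the number of changes, and with $\min(K,L^{3/4})$ arms under a budget on total variation. The upper bounds come from one polynomial-time algorithm, which stores good arms in urns indexed by the mean of a monitoring arm.

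## 1 Introduction

### 1.1 Motivations

In the nonstationary multi-armed bandit (MAB) problem, a forecaster repeatedly selects one of $K$ arms whose mean rewards vary over time. Its regret is measured against the best arm of each round. The minimax regret is $\tilde\Theta(\sqrt{KMT})$ with $M$ stationary segments, and $\tilde\Theta((KV)^{1/3}T^{2/3})$ with total variation $V$ (Auer et al., 2002; Besbes et al., 2014). The products $KM$ and $KV$ arise because every change can force a new search through the arms.

Komiyama, Fouché, and Honda (2024) studied environments in which the arms change together. Their assumption of globally gradual changes requires that, between any two rounds, no arm moves more than $L$ times as far as any other arm. Two situations illustrate this condition.

**Example 1 (Hidden operating point).** The utility of the $i$-th sensor pair of a plant is $f_i(\theta_t)$, where $\theta_t$ is an unobserved load. Each $f_i$ is an unknown monotone function whose slope has magnitude between $1/L$ and $1$.

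**Example 2 (Recurring audiences).** A website alternates among several unlabeled audiences. Any two audiences differ by comparable amounts in the click rates of all advertisements.

The ADR-bandit algorithm of Komiyama et al. detects a change on a monitoring arm and then discards everything it has learned. We ask whether this repeated search is necessary. *Under global changes, how many arms does a change really cost?*

### 1.2 Challenges in remembering

Under global changes, the mean of any one arm determines the whole mean vector. A monitoring arm can therefore recognize a situation that occurred before, and the forecaster can recall which arms were good in it. There are three difficulties.

First, monitoring a poor arm is expensive, so a good arm is needed in order to look up a good arm. Second, if each visit to a situation uses a different monitoring arm, the same situation may be learned $K$ times. Third, learning a situation can take many visits, and a change during a visit puts wrong information into the memory. Repairing such an error must cost much less than a search through all arms.

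We resolve these difficulties with an algorithm called Urn-bandit. Table 1 shows the resulting rates.

**Table 1.** Regret for constant $L\ge3$, ignoring logarithmic factors and the trivial bound $T$.

| | Abrupt | Bounded variation | Gradual |
|---|---|---|---|
| General algorithms | $\sqrt{KMT}$ | $(KV)^{1/3}T^{2/3}$ | $(Kb)^{1/3}T$ |
| ADR-bandit | $\sqrt{KMT}$ (detectable changes) | not analyzed | $\sqrt K\,b^{1/3}T$ |
| Minimax rate (this paper) | $\min\{\sqrt{KMT},\sqrt{MT}+K^{1/3}T^{2/3}\}$ | $(K+V)^{1/3}T^{2/3}$ | $b^{1/3}T+K^{1/3}T^{2/3}$ |

For instance, if $K=\sqrt T$ and $b=1/\sqrt T$, the earlier bounds are linear or worse, while the minimax regret is $\tilde\Theta(T^{5/6})$.

### 1.3 Contributions

After formalizing the problem (Section 3), we introduce Urn-bandit and bound its regret (Section 4). The bound needs no condition on the size or spacing of the changes.

We then prove lower bounds (Section 5). For constant $L\ge3$, they match the upper bounds up to logarithms. For general $L$, they identify the terms that grow with the amount of change:

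$$\sqrt{\min(K,L^{2/3})\,MT}\qquad\text{and}\qquad\big(\min(K,L^{3/4})\,V\big)^{1/3}T^{2/3}.$$

The exponents have a short informal explanation. Knowing one mean to accuracy $w$ leaves about $m=Lw/\epsilon$ candidates for an $\epsilon$-optimal arm. With $M$ segments, one mean can be tracked to accuracy $w=\sqrt{M/T}$, and choosing among $m$ arms costs $\epsilon=m^{1/2}w$ per round. This gives $m=L^{2/3}$. With variation $V$, we have $w=(V/T)^{1/3}$ and $\epsilon=m^{1/3}w$, which gives $m=L^{3/4}$.

## 2 Related Work

### 2.1 Nonstationary bandits

*Unrestricted changes:* The general rates in Table 1 can be attained without knowing the amount of change (Auer et al., 2019; Wei and Luo, 2021), and the count of changes can be restricted to significant ones (Suk and Kpotufe, 2022). Levy et al. (2026) divide the arms into known classes and charge each change by the size of its class. When all arms keep changing, these bounds retain the product of $K$ and the amount of change.

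*Global changes:* The closest work is that of Komiyama et al. (2024), from which we take the assumption and the idea of a monitoring arm. Mukherjee and Maillard (2019) earlier assumed that all arms change at each changepoint. Both papers restart after a detection. Komiyama et al. compare their gradual rate with the lower bound of Besbes et al. (2014), whose instances are not global for $K\ge3$. To our knowledge, the minimax regret within the global class has not been studied.

### 2.2 Memory and latent states

Long-term memory was introduced for experts by Bousquet and Warmuth (2002) and extended to bandits with sparse losses by Zheng et al. (2019). Azizi et al. (2022) improve on $\sqrt{KMT}$ when few arms are ever optimal. In our setting, every arm may be optimal at some time.

Atan et al. (2015) consider means that are known functions of one fixed parameter. Hong et al. (2020) allow a changing latent state, but assume reward models or a prior obtained offline. Our forecaster knows neither the state nor the functions. Our additive term $K^{1/3}T^{2/3}$ is the rate for Lipschitz bandits with an *observed* one-dimensional context (see Slivkins, 2014).

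Several of our tools are borrowed. The multiscale exploration schedule follows Auer et al. (2019). The bound on near-maximizers under exponential perturbations is due to Miller et al. (2015), and reusing randomness to repeat a decision is the principle of replicable learning (Impagliazzo et al., 2022). Following the highest bid that has not been refuted resembles the auctions of Oesterheld et al. (2023). One lower bound uses moment matching (Lepski et al., 1999).

## 3 Multi-armed Bandits with Global Changes

Let $2\le K\le T$. An environment fixes mean vectors $\mu_t=(\mu_{i,t})_{i\in[K]}\in[0,1]^K$ for $t\in[T]$, and independent rewards in $[0,1]$ with these means. In round $t$, the forecaster selects an arm $I(t)$ and observes its reward $x_t$. We write $\|\cdot\|$ for the maximum norm and $\nu^*=\max_i\nu_i$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu_t^*-\mu_{I(t),t}\big).$$

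The notation $\tilde O$ hides only universal constants and powers of $\log T$.

**Definition 1 (Global changes).** For $L\ge1$, an environment is *$L$-global* if

$$\|\mu_t-\mu_s\|\le L\,|\mu_{i,t}-\mu_{i,s}|\qquad\text{for all }i\in[K]\text{ and }s,t\in[T].\tag{1}$$

This is the assumption of globally gradual changes of Komiyama et al. (2024), with $L=1/C^{\mathrm{gr}}$ in their notation. It places no limit on the speed of change.

**Definition 2 (Types of environments).** The *variation* of an interval of rounds is the sum of $\|\mu_{t+1}-\mu_t\|$ over consecutive rounds in it. Let $\mathcal R^{\mathrm{ab}}$, $\mathcal R^{\mathrm{var}}$, and $\mathcal R^{\mathrm{gr}}$ be the minimax expected regret over the $L$-global environments that satisfy, respectively, the following conditions.

1. *Abrupt:* there are at most $M$ stationary segments, where $M\in[T]$.
2. *Bounded variation:* the variation of $[T]$ is at most $V$, where $1\le V\le T$.
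3. *Gradual:* $\|\mu_{t+1}-\mu_t\|\le b$ for all $t$, where $1/T\le b\le1$.

Let $\mathcal X=\{\mu_t:t\in[T]\}$. A set is *$r$-separated* if its pairwise distances exceed $r$. Let $N(r)$ be the largest size of an $r$-separated subset of $\mathcal X$. By (1), the first coordinates of such a set differ by more than $r/L$, so

$$N(r)\le1+L/r.\tag{2}$$

**Proposition 3 (General algorithms).** Without assumption (1), a suitably tuned Exp3.S has expected regret $O(\sqrt{KMT\log(KT)})$ in abrupt environments (Auer et al., 2002). For $1\le V\le T/K$, a suitably tuned Rexp3 has expected regret $O((KV\log K)^{1/3}T^{2/3})$ under variation at most $V$ (Besbes et al., 2014).

## 4 Analysis of Urn-bandit

### 4.1 The algorithm

The inputs are $L\in[1,T]$, an accuracy $\epsilon=2^{-J}\in[1/T,1/2]$ with $J$ an integer, and a real number $m\in[L^{2/3},L]$. Set

$$\lambda=\lceil20\ln T\rceil,\qquad q=\lceil48\lambda^3m\rceil,\qquad\kappa=2\lambda K/q.$$

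Each *level* $k\in[J]$ has the scales

$$\tau_k=2^{-k},\qquad w_k=m\tau_k/L,\qquad\sigma_k=12\lambda\tau_k,\qquad\rho_k=50\lambda^2\tau_k,$$

and the integer lengths

$$h_k=\lambda/\tau_k^2,\qquad g_k=\lceil\lambda/w_k^2\rceil,\qquad n_k=q\lambda/(\epsilon\tau_k).$$

The restrictions on the inputs give

$$J\le\lambda,\qquad w_k\le\tau_k,\qquad h_k\le g_k\le2\lambda/w_k^2\le2mh_k\le qh_k\le n_k.\tag{3}$$

Rounds are grouped into *cycles* of $J+1$ slots. Slot $0$ exploits, and slot $k\ge1$ belongs to level $k$. A level that is not running a test repeats the arm of slot $0$.

A *test of arm $i$ of length $h$* at level $k$ occupies $h$ cycles. It pulls $i$ in slot $k$ and keeps a *deficit*: the sum of the slot-$0$ rewards minus the sum of its own rewards. If the deficit exceeds $\rho_kh$, the test *stops*, and the level repeats slot $0$ for the remaining cycles. The *output* is the total reward of the test's pulls divided by $h$.

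> **Algorithm 1: Urn-bandit**
>
> **Initialization.** Draw independent exponential variables $\xi_{k,i}$ with mean $\sigma_k$, for $k\in[J]$ and $i\in[K]$. For each level $k$, arm $a$, and integer $\ell$, the urn $(k,a,\ell)$ initially holds one ball for each arm. Post a permanent *offer* with arm $1$ and *bid* $0$.
>
> **Slot 0.** Pull the arm of the posted offer with the highest bid. Add the bid minus the reward to that offer's *shortfall*, which starts at zero. Withdraw a level-$k$ offer if its shortfall exceeds $\lambda/\tau_k$.
>
> **Level $k$.** Work in consecutive *blocks* of $3n_k$ cycles. In each block:
>
> 1. Let the *monitoring arm* $a$ be the winner of the level-$(k-1)$ block that has just ended. If $k=1$ or this is the first block, let $a=1$.
> 2. Wait a number of cycles drawn uniformly from $\{0,\dots,n_k-1\}$. Test $a$ with length $g_k$, and let $y$ be the output.
> 3. Draw $q$ balls uniformly with replacement from the urn $(k,a,\lfloor y/w_k\rfloor)$. Test the drawn arms in turn, each with length $h_k$.
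> 4. Among these $q$ tests, select one that maximizes its output plus $\xi_{k,i}$, where $i$ is its arm. This arm is the *winner*.
> 5. At the end of the block, add a ball for the winner if it has fewer than $\kappa$ balls in this urn. If the urn now holds $2K$ balls, restore its initial contents.
> 6. Post an offer for the duration of the next block. Its arm is the winner, and its bid is the selected output minus $6\tau_k$.

Urns are created only when needed, so the algorithm runs in polynomial time.

The design addresses the three difficulties of Section 1.2. Each level receives an inexpensive monitoring arm from the level before it. The perturbations are never redrawn, so a situation leads to only a few monitoring arms. Finally, a block disturbed by a change adds at most one ball to an urn with room for $K$ more.

### 4.2 Properties of Algorithm 1

**Definition 4 (Leading sets).** For $\nu\in\mathcal X$ and a level $k$, the *score* of arm $i$ is $\nu_i+\xi_{k,i}$. Sort the scores as $y_1\ge\dots\ge y_K$, and put $y_{K+1}=-\infty$. Let $i_0$ be the first index with $y_{i_0}-y_{i_0+1}>6\tau_k$. Then $A_k(\nu)$ is the set of the $i_0$ arms with the highest scores, and $\bar A_k(\nu)$ is the set of arms with score at least $y_1-\sigma_k$.

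For an urn $z=(k,a,\ell)$, let

$$\mathcal X(z)=\{\nu\in\mathcal X:(\ell-2)w_k\le\nu_a\le(\ell+3)w_k\},$$

and fix a maximal $\tau_k$-separated subset $\mathcal N(z)\subseteq\mathcal X(z)$. By (1), the $a$-th coordinates of its elements differ by more than $\tau_k/L=w_k/m$. Hence

$$|\mathcal N(z)|\le5m+1\le6m.\tag{4}$$

We classify only blocks that end within the horizon, and we set $\mu_t=\mu_T$ for $t>T$.

**Definition 5 (Types of blocks).** Consider the $j$-th block of level $k$, and let $z$ be its urn.

- Its *neighborhood* consists of all rounds in blocks $j-1$, $j$, and $j+1$ of level $k$.
- For $k,j\ge2$, its *parent* is the block that supplies its monitoring arm. This is block $2j-2$ of level $k-1$, which lies in the neighborhood.
- Its *anchor* $\alpha$ is the mean vector at the start of the monitoring test.
- Its *reference* $\nu$ is an element of $\mathcal N(z)$ within distance $\tau_k$ of $\alpha$, chosen by a fixed rule, if $\alpha\in\mathcal X(z)$. Otherwise, $\nu=\alpha$.

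The block is a *hit* if it draws an arm of $A_k(\nu)$, and a *miss* otherwise. It is

- *calm* if $j\ge2$, its neighborhood has variation at most $\tau_k$, and the $g_k$ cycles of its monitoring test have variation at most $w_k$;
- *good* if it is a calm hit;
- *guided* if it is calm and either $k=1$ or its parent is good.

The next two lemmas hold on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix A. They are proved in Appendix B.

**Lemma 6 (Good and guided blocks).** On $\mathcal E$, consider a level-$k$ block with urn $z=(k,a,\ell)$ and reference $\nu$.

(a) If it is good, its winner lies in $A_k(\nu)$. Its offer is never withdrawn, and its bid is at least $\mu_t^*-\rho_k$ for every round $t$ of the next block.

(b) If it is guided, then $\nu\in\mathcal N(z)$. If also $k\ge2$, then $a\in\bar A_{k-1}(\gamma)$ for every $\gamma\in\mathcal X$ with $\|\gamma-\nu\|\le\tau_k$.

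**Lemma 7 (Number of blocks that are not good).** At level $k$, let $B_k$ count the blocks that are not good, and let $D_k$ count those that are not calm. On $\mathcal E$,

$$B_k\le2\sum_{k'=1}^JD_{k'}+14\lambda^3\kappa\,N(w_J/2).$$

The coefficient of $D_{k'}$ does not involve $K$. This is what separates the cost of changes from the cost of learning.

### 4.3 Regret bound of Urn-bandit

**Theorem 8 (Regret bound).** In any $L$-global environment with at most $M$ stationary segments and variation at most $V$, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\left(\epsilon T+\frac{mD}{\epsilon}+\frac K\epsilon\,N\Big(\frac{m\epsilon}{2L}\Big)\right),\qquad D=\min\left\{M,\ 1+\frac V\epsilon\Big(1+\frac{L^3}{m^4}\Big)\right\}.$$

**Proof sketch.** The stopping and withdrawal rules limit the cost of tests and of inflated bids to $\tilde O(\epsilon)$ per round. A level-$k$ block that is not good lowers the best bid by $O(\rho_k)$ for $3n_k$ cycles, which costs $\tilde O(m/\epsilon)$. The random waiting time ensures $\mathbb E[D_k]\le3D$, and Lemma 7 then gives the bound. Appendix B.3 contains the full proof. ∎

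## 5 Minimax Regret under Global Changes

Throughout this section, $L\ge3$.

**Theorem 9 (Abrupt changes).**

$$\mathcal R^{\mathrm{ab}}=\tilde O\Big(\min\big\{T,\ \sqrt{KMT},\ L^{1/3}\sqrt{MT}+L^{4/9}K^{1/3}T^{2/3}\big\}\Big),$$

$$\mathcal R^{\mathrm{ab}}=\Omega\Big(\min\big\{T,\ \sqrt{KMT},\ L^{1/3}\sqrt{MT}+L^{1/3}K^{1/3}T^{2/3}\big\}\Big).$$

In particular, if $M\ge K^{2/3}L^{2/9}T^{1/3}$, then $\mathcal R^{\mathrm{ab}}=\tilde\Theta\big(\min\{T,\sqrt{\min(K,L^{2/3})MT}\}\big)$.

**Theorem 10 (Bounded variation).**

$$\mathcal R^{\mathrm{var}}=\tilde O\Big(T^{2/3}\min\big\{T,\ KV,\ L^{3/4}V+L^{5/4}K\big\}^{1/3}\Big),$$

$$\mathcal R^{\mathrm{var}}=\Omega\Big(\frac{T^{2/3}}{\log T}\min\big\{T,\ KV,\ L^{3/4}V+LK\big\}^{1/3}\Big).$$

In particular, if $V\ge K\sqrt L$, then $\mathcal R^{\mathrm{var}}=\tilde\Theta\big(\min\{T,(\min(K,L^{3/4})V)^{1/3}T^{2/3}\}\big)$.

**Theorem 11 (Gradual changes).**

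$$\mathcal R^{\mathrm{gr}}=\tilde O\big(L^{1/4}b^{1/3}T+L^{5/12}K^{1/3}T^{2/3}\big),\qquad\mathcal R^{\mathrm{gr}}=\Omega\big(b^{1/3}T+K^{1/3}T^{2/3}\big).$$

**Proof sketch.** The upper bounds follow from Theorem 8 with $m=L^{2/3}$ or $m=L^{3/4}$. In the lower bounds of Theorems 9 and 10, all arms share a baseline and one arm exceeds it by $\epsilon$. Condition (1) forces the baseline to encode the best arm, but only at resolution $\epsilon/L$. With $L^{2/3}$ candidates, reading this code is no faster than trying the candidates.

Under a variation budget, the environment can also move the baseline among many nearby values that encode the same arm. If the low moments of this movement do not depend on the arm, then $L^{3/4}$ candidates can be hidden. The lower bound of Theorem 11 uses slowly rising and falling gaps. Appendix C contains the full proofs. ∎

**Remark 12 (Recurring states).** Suppose that $|\mathcal X|\le S$ and $L\le T$. Then $N(r)\le S$, and Theorem 8 with $m=L^{2/3}$ and $\epsilon\asymp\sqrt{(mM+KS)/T}$ gives regret $\tilde O(L^{1/3}\sqrt{MT}+\sqrt{KST})$. The second term is the usual cost of $S$ bandit problems with observed labels.

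**Remark 13 (Consecutive rounds are not enough).** For abrupt changes, Komiyama et al. impose (1) only for $s=t+1$. Under that condition alone, the minimax regret remains $\Omega(\min\{T,\sqrt{KMT}\})$ even for $L=3$ (Appendix C.3). The improvement therefore comes from comparing distant rounds.

## 6 Conclusions

Global changes let a forecaster recognize earlier situations. As a result, a change costs a search through $L^{2/3}$ or $L^{3/4}$ arms, depending on how change is measured, and the full set of arms enters only through an additive term.

Some gaps remain for large $L$. The additive terms of Theorems 9 and 10 are determined only up to factors $L^{1/9}$ and $L^{1/12}$, and we have not determined the dependence on $L$ in the gradual case. Urn-bandit also needs tuned inputs, carries large logarithmic factors, and lacks the logarithmic stationary regret of ADR-bandit.

## Appendix A. Lemmas

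A *life* of an urn is a maximal period in which it is not restored. A *series* is the time-ordered sequence of all guided blocks that share an urn, a life, and a reference $\nu$. The *weight* of a guided block is the number of balls for arms of $A_k(\nu)$ in its urn when it draws. Weights are positive and never decrease along a series.

**Lemma 14 (The event $\mathcal E$).** With probability at least $1-1/T$, the following statements all hold.

- **(E1)** For all $k$, $i$, and $\nu\in\mathcal X$, we have $\xi_{k,i}\le\lambda\sigma_k$ and $|\bar A_k(\nu)|\le\lambda$.
- **(E2)** The sum of $x_t-\mu_{I(t),t}$ over one slot of any $j$ consecutive cycles has absolute value at most $\sqrt{\lambda j}$. The same holds for the sum over the first $j$ uses of any offer.
- **(E3)** No guided block of weight $c$ is the first of $\lceil\kappa/c\rceil$ consecutive misses in its series.

**Proof.** For (E1), we have $\Pr[\xi_{k,i}>\lambda\sigma_k]=e^{-\lambda}$. The second claim is trivial if $K\le\lambda$. Otherwise, condition on which $\lambda$ arms have the highest scores and on all the other scores, the largest of which we call $y$. By memorylessness, the top scores are independent, and that of arm $i$ equals $\max(y,\nu_i)$ plus an exponential variable with mean $\sigma_k$. If $|\bar A_k(\nu)|>\lambda$, all of them are at most $y+\sigma_k$. This has probability at most $(1-1/e)^\lambda\le T^{-7}$. Thus (E1) fails with probability at most $T^{-18}+T^{-5}$.

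For (E2), there are at most $2T^2$ sums. Each is a sum of martingale differences over predictably selected rounds. By the Azuma–Hoeffding inequality, each violates its bound with probability at most $2e^{-2\lambda}$.

For (E3), condition on the perturbations and the waiting times. Whether a block is guided, its series, and its weight $c$ are determined before it draws. The urn then has fewer than $2K$ balls, so the conditional probability of a miss is at most $e^{-qc/(2K)}=e^{-\lambda c/\kappa}$. The same bound applies to all later blocks of the series. Hence a given block starts the forbidden run with probability at most $e^{-\lambda}$. There are at most $T$ blocks.

The failure probabilities sum to less than $1/T$. ∎

**Lemma 15 (Leading sets are small and stable).** Under (E1), the following hold for all $\nu,\gamma\in\mathcal X$.

1. $|A_k(\nu)|\le\lambda$.
2. If $\|\nu-\gamma\|\le3\lambda\tau_k$, then $A_k(\nu)\subseteq\bar A_k(\gamma)$.
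3. Every $i\in\bar A_k(\nu)$ satisfies $\nu_i\ge\nu^*-24\lambda^2\tau_k$.

**Proof.** If $i_0>\lambda$, then $y_1-y_{\lambda+1}\le6\lambda\tau_k\le\sigma_k$, contradicting (E1). This proves 1 and shows that the scores in $A_k(\nu)$ are within $6\lambda\tau_k$ of the highest score. Replacing $\nu$ by $\gamma$ changes each difference of scores by at most $6\lambda\tau_k$, which proves 2. For 3, we have $\nu_i\ge y_1-\sigma_k-\xi_{k,i}\ge\nu^*-(\lambda+1)\sigma_k$. ∎

## Appendix B. Proofs of Urn-bandit

### B.1 Proof of Lemma 6

Consider a calm block. Since $\|\nu-\alpha\|\le\tau_k$, we have

$$\|\mu_t-\nu\|\le2\tau_k\quad\text{throughout its neighborhood.}\tag{5}$$

We first record two facts about its tests.

*A test of length $h\ge h_k$ does not stop if its arm $i$ has $\nu^*-\nu_i\le48\lambda^2\tau_k$.* By (5) and (E2), its deficit never exceeds

$$(48\lambda^2+4)\tau_kh+2\sqrt{\lambda h}\le(48\lambda^2+6)\tau_kh\le\rho_kh.$$

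*A test of arm $i$ of length $h_k$ outputs at most $\nu_i+3\tau_k$, and at least $\nu_i-3\tau_k$ if it does not stop.* If it makes $h'\le h_k$ pulls, its total reward differs from $h'\nu_i$ by at most $2\tau_kh'+\sqrt{\lambda h'}\le3\tau_kh_k$.

**(a)** Some drawn arm lies in $A_k(\nu)$. By Lemma 15, its test does not stop, so its perturbed output is at least $y_{i_0}-3\tau_k$. An arm outside $A_k(\nu)$ has perturbed output at most $y_{i_0+1}+3\tau_k$, which is smaller. Hence the winner $i$ lies in $A_k(\nu)$, and its bid $\beta$ lies in $[\nu_i-9\tau_k,\nu_i-3\tau_k]$.

For a round $t$ of the next block, (5) and Lemma 15 give

$$\beta\le\mu_{i,t}-\tau_k,\qquad\beta\ge\mu_t^*-(24\lambda^2+11)\tau_k\ge\mu_t^*-\rho_k.$$

By (E2), the shortfall after $j$ uses is at most $-j\tau_k+\sqrt{\lambda j}\le\lambda/(4\tau_k)$. The offer is therefore never withdrawn.

**(b)** Let $k\ge2$, and let $\nu'$ be the reference of the parent. By (a), $a\in A_{k-1}(\nu')$. The parent's anchor is within $\tau_{k-1}=2\tau_k$ of $\nu'$, and within $2\tau_k$ of $\nu$ by (5). Hence $\|\nu'-\gamma\|\le5\tau_k$, and Lemma 15 gives $a\in\bar A_{k-1}(\gamma)$.

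Taking $\gamma=\nu$ yields $\nu^*-\nu_a\le48\lambda^2\tau_k$. This inequality is trivial for $k=1$. In both cases, the monitoring test does not stop, so

$$|y-\alpha_a|\le w_k+\sqrt{\lambda/g_k}\le2w_k.$$

Since $\ell=\lfloor y/w_k\rfloor$, we obtain $\alpha\in\mathcal X(z)$, and thus $\nu\in\mathcal N(z)$. ∎

### B.2 Proof of Lemma 7

Fix a level $k$. Write $N=N(w_J/2)$, and let $U_k$ count the blocks that are not guided.

*Step 1: A series has at most $\lambda\kappa$ misses.* By (E3), a maximal run of misses that starts at weight $c$ has length less than $\kappa/c$. In particular, $c<\kappa$.

Suppose that a later run starts at weight $c'$, so that $c'<\kappa$ as well. The hit just before it had weight at most $c'$. By Lemma 6(a), its winner lay in $A_k(\nu)$, so the winner had fewer than $\kappa$ balls and received one. Hence $c'>c$.

The runs thus start at distinct weights. Their total length is at most $\sum_{1\le c<\kappa}\kappa/c\le\lambda\kappa$, because $\kappa\le T$.

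*Step 2: First lives.* We count the pairs $(z,\nu)$ that occur in guided blocks, where $z=(k,a,\ell)$. Take a maximal $(w_k/2)$-separated set $\mathcal G\subseteq\mathcal X$, so that $|\mathcal G|\le N$. Assign to each pair a point $\gamma\in\mathcal G$ with $\|\gamma-\nu\|\le w_k/2$. Given $\gamma$, Lemma 6(b) leaves

- at most $\lambda$ choices of $a$, because $a\in\bar A_{k-1}(\gamma)$ if $k\ge2$ and $a=1$ if $k=1$;
- at most $7$ choices of $\ell$, because $\gamma_a/w_k\in[\ell-5/2,\ell+7/2]$;
- at most one choice of $\nu$, because $\mathcal N(z)$ is $\tau_k$-separated and $w_k\le\tau_k$.

There are therefore at most $7\lambda N$ pairs. By Step 1, the first lives of all urns contain at most $7\lambda^2\kappa N$ guided misses.

*Step 3: Later lives.* By (4), Lemma 6(b), and Step 1, one life contains at most $6m\lambda\kappa\le K/(4\lambda)$ guided misses.

The winners of its guided hits lie in $\bigcup_{\nu\in\mathcal N(z)}A_k(\nu)$, which has at most $6m\lambda$ arms. Each arm receives fewer than $\kappa$ balls during a life. So guided hits add at most $K/(4\lambda)$ balls.

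A life ends only after $K$ balls have been added. At least $K/2$ of them must therefore come from blocks that are not guided, and at most $2U_k/K$ lives end. Consequently, lives other than first lives contain at most $U_k/(2\lambda)$ guided misses in total.

*Step 4: Recursion.* A block that is not good is either not guided or a guided miss. Distinct blocks have distinct parents, so $U_k\le D_k+B_{k-1}$, where $B_0=0$. Thus

$$B_k\le\Big(1+\frac1{2\lambda}\Big)(D_k+B_{k-1})+7\lambda^2\kappa N.$$

Since $J\le\lambda$ and $(1+1/(2\lambda))^J\le2$, iterating this inequality proves the lemma. ∎

### B.3 Proof of Theorem 8

*Blocks that are not calm.* A transition $t\to t+1$ lies in at most three level-$k$ neighborhoods. Counting the first block as well, we get $D_k\le1+3(M-1)$. Likewise, at most $3V/\tau_k\le3V/\epsilon$ neighborhoods have variation above $\tau_k$.

Because of the random waiting time, a transition lies inside a level-$k$ monitoring test with probability at most $g_k/n_k$. By Markov's inequality and (3), the expected number of these tests with variation above $w_k$ is at most

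$$\frac{Vg_k}{n_kw_k}\le\frac{2V\epsilon L^3}{qm^3\tau_k^2}\le\frac{VL^3}{\epsilon m^4}.$$

Hence $\mathbb E[D_k]\le3D$.

*Decomposition.* Index the complete cycles by $u$. Let $x_{u,k}$ be the reward in slot $k$, let $t(u)$ be the round of slot $0$, and let $\beta_u\ge0$ be the bid selected in that round. The actual variation of $[T]$ is at most $\min(M,V)\le D$. Comparing each round with the first round of its cycle gives

$$\mathbb E[\mathrm{Reg}(T)]\le J+(J+1)\big(D+\mathbb E[G]+\mathbb E[H]\big)+\sum_{k=1}^J\mathbb E[F_k],\tag{6}$$

where

$$G=\sum_u(\mu^*_{t(u)}-\beta_u),\qquad H=\sum_u(\beta_u-x_{u,0}),\qquad F_k=\sum_u(x_{u,0}-x_{u,k}).$$

*Bound on $F_k$.* Whether level $k$ repeats slot $0$ is decided before the cycle starts. In such a cycle, the expected summand is at most the variation of the cycle. These cycles contribute at most $D$ in total.

The pulls of a test of length $h$ contribute its final deficit, which is at most $\rho_kh+1\le2\rho_kh$. By (3), the tests of one block contribute at most $4\rho_kqh_k=200\lambda^2\epsilon n_k$. At most $1+T/n_k$ blocks begin. Therefore

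$$\mathbb E[F_k]\le D+200\lambda^2\epsilon(T+n_k)=\tilde O(D+\epsilon T+m/\epsilon).$$

*Bound on $H$.* This is the sum of the final shortfalls. The shortfall of the permanent offer is nonpositive. Level $k$ posts at most $T/n_k$ offers, each with shortfall at most $\lambda/\tau_k+1\le\epsilon n_k$. Hence $H\le J\epsilon T$.

*Bound on $G$.* Call a level *covered* in a cycle if its preceding block was good. Level $k$ is uncovered in at most $3n_k(B_k+1)$ cycles.

Assume $\mathcal E$, and apply Lemma 6(a). If all levels are covered, then $\mu^*_{t(u)}-\beta_u\le\rho_J$. Otherwise, let $k$ be the first uncovered level. The difference is at most $\rho_{k-1}=2\rho_k$ if $k\ge2$, and at most $1\le2\rho_1$ if $k=1$. Since $\rho_kn_k=50\lambda^3q/\epsilon$,

$$G\le50\lambda^2\epsilon T+\frac{300\lambda^3q}{\epsilon}\sum_{k=1}^J(B_k+1).$$

Outside $\mathcal E$, we have $G\le T$. Now apply Lemma 7 with $\mathbb E[D_k]\le3D$, $q=\tilde O(m)$, and $q\kappa=2\lambda K$. This gives

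$$\mathbb E[G]=\tilde O\big(\epsilon T+mD/\epsilon+KN(w_J/2)/\epsilon\big).$$

Substituting the three bounds into (6) completes the proof. ∎

## Appendix C. Proofs of the Minimax Bounds

### C.1 Upper bounds

By (2), the last term of Theorem 8 is at most $3KL^2/(m\epsilon^2)$.

For Theorem 9, use $D\le M$ and set

$$m=L^{2/3},\qquad\epsilon_0=\sqrt{mM/T}+(KL^{4/3}/T)^{1/3}.$$

For Theorem 10, set

$$m=L^{3/4},\qquad\epsilon_0=\big((mV+KL^{5/4})/T\big)^{1/3},$$

and note that $D\le3V/\epsilon$.

If $\epsilon_0>1/2$, the regret is trivially $O(\epsilon_0T)$. Otherwise $L\le T$, and rounding $\epsilon_0$ up to a power of two gives an admissible $\epsilon$. Theorem 8 then yields regret $\tilde O(\epsilon_0T)$. The other terms in the minima come from Proposition 3 and the trivial bound $T$. The upper bound of Theorem 11 is the case $V=bT$. ∎

### C.2 Tools for the lower bounds

We draw a random environment with Bernoulli rewards before play begins. It suffices to bound the regret averaged over this draw. The horizon is cut into *epochs* of $n$ rounds, the last of which may be shorter. Each epoch has a hidden best arm $j$, independent of the earlier epochs and uniform on $[m]$, where $m$ now denotes an integer with $2\le m\le K$. Let $c_0=10^{-3}$.

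Fix an epoch. Let $P_j$ be the law of the history up to its end, given $j$. Let $P_0$ be a reference law, obtained by replacing the means in this epoch by means that do not depend on $j$.

**Lemma 16 (Testing).**

(a) If $\frac1m\sum_j\mathrm{TV}(P_0,P_j)\le1/4$, then $\Pr[I(t)\ne j]\ge1/4$ in every round of the epoch.

(b) Suppose that the means in the epoch under $P_0$ and $P_j$ lie in $[1/4,3/4]$ and differ on arm $i$ by at most $\eta+\epsilon\mathbf 1[i=j]$. Then

$$\frac1m\sum_j\mathrm{TV}(P_0,P_j)\le3\sqrt{n(\eta^2+\epsilon^2/m)}.$$

**Proof.** For (a), we have $\frac1m\sum_jP_j(I(t)=j)\le1/m+1/4\le3/4$.

For (b), let $T_j$ count the pulls of $j$ in the epoch. The divergence between Bernoulli laws with means $x,y\in[1/4,3/4]$ is at most $\frac{16}3(x-y)^2$. By the chain rule,

$$\mathrm{KL}(P_0\|P_j)\le\tfrac{32}3\big(n\eta^2+\epsilon^2\mathbb E_0[T_j]\big).$$

Since $\sum_jT_j\le n$, Pinsker's and Jensen's inequalities give the claim. ∎

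**Lemma 17 (A global family).** For $L\ge3$ and $\epsilon>0$, let $p=\lfloor(L-3)/4\rfloor$ and $\delta=\epsilon/(p+1/2)$. Then $\delta\le\min\{2\epsilon,14\epsilon/L\}$. For any $f:\mathbb Z\to[K]$, any two of the vectors

$$\nu(z)=(1/2+z\delta)\mathbf 1+\epsilon e_{f(z)},\qquad z\in\mathbb Z,$$

satisfy (1). Here $\mathbf 1$ is the all-ones vector and $e_i$ is the $i$-th unit vector.

**Proof.** The bound on $\delta$ follows from $p\ge0$ and $L<4p+7\le14(p+1/2)$.

For $z\ne z'$, each coordinate of $\nu(z)-\nu(z')$ is $(z-z')\delta$ or $(z-z')\delta\pm\epsilon$. Because $\epsilon$ is an odd multiple of $\delta/2$, these numbers have absolute value at least $\delta/2$. Their absolute values differ by at most $2\epsilon$. The ratio of any two is thus at most $1+4\epsilon/\delta=4p+3\le L$ in absolute value. ∎

### C.3 Lower bound of Theorem 9

*The cost of learning.* Let $1\le W\le L$, and let $S\le\min\{T,\lceil(W^2T/K)^{1/3}\rceil\}$ be a positive integer. Set

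$$m=K,\qquad n=\lceil T/S\rceil,\qquad\epsilon=c_0\min\{1,\sqrt{KS/T}\}.$$

Epoch $z$ uses $\nu(z)$, with $f(z)$ equal to its hidden arm. We have $S\epsilon\le c_0S^{3/2}\sqrt{K/T}\le3c_0W$, so $S\delta\le42c_0$. All means therefore lie in $[1/4,3/4]$. The environment is $L$-global, has at most $S$ stationary segments, and has variation at most $S(\epsilon+\delta)\le W$.

Let $P_0$ omit the term $\epsilon e_j$ in the given epoch. Lemma 16 applies with $\eta=0$, because $3\sqrt{n\epsilon^2/K}\le3\sqrt2c_0<1/4$. Hence the regret is at least

$$\epsilon T/4=\Omega\big(\min\{T,\sqrt{KST}\}\big).\tag{7}$$

Taking $W=L$ and the largest admissible $S\le M$ gives $\Omega(\min\{T,\sqrt{KMT},(KL)^{1/3}T^{2/3}\})$.

*The cost of changes.* Set

$$m=\min\{K,\lceil L^{2/3}\rceil\},\qquad n=\lceil T/M\rceil,\qquad\epsilon=c_0\min\{1,\sqrt{mM/T}\}.$$

Let $f(j)=j$ for $j\in[m]$, and let an epoch with hidden arm $j$ use $\nu(j)$. Since $m\le2L$, we have $m\delta\le28\epsilon$, and all means lie in $[1/4,3/4]$.

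Let $P_0$ give every arm mean $1/2$ in the epoch, so that $\eta=m\delta$. From $m^3\le8L^2$, we get $\eta^2\le1568\epsilon^2/m$. The bound in Lemma 16(b) is at most $3\sqrt{2\cdot1569}\,c_0<1/4$. Hence the regret is at least

$$\epsilon T/4=\Omega\big(\min\{T,\sqrt{KMT},L^{1/3}\sqrt{MT}\}\big).$$

The larger of the two bounds proves the theorem. ∎

For Remark 13, take $m=K$, $n=\lceil T/M\rceil$, and $\epsilon=c_0\min\{1,\sqrt{KM/T}\}$. Let epoch $z$ use $(1/2+2\epsilon\mathbf 1[z\text{ odd}])\mathbf 1+\epsilon e_j$. At every change, each arm moves by an amount between $\epsilon$ and $3\epsilon$. The argument for (7) applies with $S=M$.

### C.4 Lower bound of Theorem 10

Equation (7), with $W=\min(L,V)$ and the largest admissible $S$, gives $\Omega(T^{2/3}\min\{T,KV,KL\}^{1/3})$. It remains to prove the same bound, divided by $\log T$, with $L^{3/4}V$ in place of $KL$.

*Construction.* Set

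$$m=\min\{K,\lceil L^{3/4}\rceil\},\qquad d=\lceil\log_2(8T)\rceil,\qquad\epsilon=\frac{c_0}d\min\{1,(mV/T)^{1/3}\}.$$

In Lemma 17, let $f(z)\in[m]$ be congruent to $z$ modulo $m$. Let $Z$ be a sum of $d+1$ independent uniform variables on $\{0,\dots,m-1\}$, and put $r=(d+1)m\delta$. Since $m\le2L$,

$$0\le Z\delta\le r\le28dm\epsilon/L\le56d\epsilon<1/8.$$

Use epochs of $n=\lfloor m/(24\epsilon)^2\rfloor$ rounds. Cut each epoch into *pieces* of $h=\lfloor1/(64r^2)\rfloor$ rounds, the last of which may be shorter. In an epoch with hidden arm $j$, each piece independently draws $z$ from the law of $Z$ given $f(Z)=j$, and uses $\nu(z)$. The environment is $L$-global, and its means lie in $[1/4,3/4]$.

*Variation.* There are at most $T/n$ boundaries between epochs, each costing at most $\epsilon+r\le57d\epsilon$. There are at most $T/h$ other boundaries between pieces, each costing at most $r$. We have $n\ge m/(1152\epsilon^2)$, $h\ge1/(128r^2)$, and $(m/L)^3\le16/m$. The variation is therefore at most

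$$\big(57\cdot1152\,d+128\cdot28^3\cdot16\,d^3\big)\frac{T\epsilon^3}m\le5\cdot10^7c_0^3V\le V.$$

*Matching moments.* Any $d$ of the summands of $Z$ are jointly independent of $f(Z)$, because the remaining summand is uniform modulo $m$. For $\ell\le d$, each monomial in the expansion of $Z^\ell$ involves at most $d$ summands. Hence

$$\mathbb E[Z^\ell\mid f(Z)=j]=\mathbb E[Z^\ell]\qquad\text{for }0\le\ell\le d.\tag{8}$$

*Indistinguishability.* Fix an epoch. Under the law $Q_j$, each of its pieces draws $z$ from the unconditioned law of $Z$ and uses $(1/2+z\delta)\mathbf 1+\epsilon e_j$. Under $P_0$, it does the same without the term $\epsilon e_j$. Conditioning on these draws, Lemma 16(b) and convexity give

$$\frac1m\sum_j\mathrm{TV}(P_0,Q_j)\le3\sqrt{n\epsilon^2/m}\le1/8.\tag{9}$$

To compare $P_j$ with $Q_j$, generate the rewards of a piece as follows. Given $z$, draw independent signs $\omega_t\in\{-1,1\}$ with mean $4z\delta$. A pull of arm $i$ then returns a Bernoulli variable with mean $1/2+\omega_t/4+\epsilon\mathbf 1[i=j]$. This yields the correct law of the history. The history is obtained from the signs in the same way under $P_j$ and $Q_j$, so it suffices to compare the laws of the signs.

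Relative to the uniform law, the signs of one piece have density

$$\mathbb E\prod_t(1+4z\delta\,\omega_t)=\sum_A\mathbb E\big[(4z\delta)^{|A|}\big]\prod_{t\in A}\omega_t,$$

where the expectation is over $z$, and $A$ ranges over subsets of the piece. By (8), the coefficients under $P_j$ and $Q_j$ agree for $|A|\le d$. The other coefficients differ by at most $(4r)^{|A|}$. By Parseval's identity, the squared $L^2$ distance between the densities is at most

$$\sum_{\ell>d}\binom h\ell(4r)^{2\ell}\le\sum_{\ell>d}(16hr^2)^\ell\le4^{-d}.$$

The total variation distance for one piece is thus at most $2^{-d}\le1/(8T)$. There are at most $T$ pieces, and they are independent given $j$. Hence $\mathrm{TV}(P_j,Q_j)\le1/8$.

Together with (9), this verifies the condition of Lemma 16(a). The regret is at least

$$\frac{\epsilon T}4=\Omega\Big(\frac{T^{2/3}}{\log T}\min\{T,KV,L^{3/4}V\}^{1/3}\Big).\qquad∎$$

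### C.5 Lower bound of Theorem 11

If $t$ is the $u$-th round of its epoch, let $\Lambda_t=\min\{u,n+1-u\}$. The sum of $\Lambda_t$ over a full epoch is at least $n^2/4$. In both constructions below, $n\le T$, and the hidden arm beats every other arm by at least $s\Lambda_t$ for a slope $s$. Whenever Lemma 16(a) applies, the regret is therefore at least

$$\lfloor T/n\rfloor sn^2/16\ge snT/32.\tag{10}$$

*The cost of changes.* Let $m=2$, $n=\lceil b^{-2/3}\rceil$, and $s=b/100$. Put $\theta_t=s\Lambda_t$ if $j=1$, and $\theta_t=-s\Lambda_t$ if $j=2$. Define

$$\mu_t=(1/2+\theta_t,\ 1/2-\theta_t,\ 3/8+\theta_t,\dots,3/8+\theta_t).$$

This environment is $1$-global, has speed at most $2s\le b$, and satisfies $|\theta_t|\le1/50$. Let $P_0$ have $\theta_t=0$ in the epoch. Lemma 16(b) with $\eta=sn$ and $\epsilon=0$ gives $3sn^{3/2}\le3\sqrt8/100<1/4$. Thus (10) yields $\Omega(b^{1/3}T)$.

*The cost of learning.* Let $m=K$, $n=\lceil K^{1/3}T^{2/3}\rceil$, and $s=1/(100T)$. Define

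$$\mu_{i,t}=1/2+2st+s\Lambda_t\mathbf 1[i=j].$$

The means lie in $[1/4,3/4]$. In every round, including those at epoch boundaries, each mean increases by an amount between $s$ and $3s$. The environment is therefore $3$-global and has speed at most $3s\le b$. Let $P_0$ omit the last term in the epoch. Lemma 16(b) with $\eta=0$ and $\epsilon=sn$ gives $3sn^{3/2}/\sqrt K\le3\sqrt8/100<1/4$. Thus (10) yields $\Omega(K^{1/3}T^{2/3})$.

The larger of the two bounds proves the theorem. ∎
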